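# Designing Memoryless Linear Car-Following Controllers under Markov Misdetection Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhang, Jiang, and Chen describe AI-based perception by a Markov chain, Gaussian noise, and bounded bias. They give sufficient linear matrix inequalities (LMIs) for designing memoryless, mode-dependent linear controllers. This paper shows how far such designs can be improved when the plant is fixed to their car-following double integrator and the number $N$ of perception modes grows. First, if each mode either detects the range or detects nothing, then deciding whether mean square stabilizing gains exist is strongly NP-hard. The problem can be decided in time $2^{O(N)}$, up to a polynomial in the input length, and the exponential time hypothesis excludes $2^{o(N)}$. Unconditionally, the stabilizing gains can have exponentially many connected components. Second, if the speed is always perceived, as in their example, then every irreducible chain with a range-detecting mode admits stabilizing gains. Nevertheless, for biases that may depend on the mode history, the optimal guaranteed cost level is NP-hard to approximate within $2^{N^c}$, for every fixed $c$. Earlier hardness results for static output feedback require plants of growing order.

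## I. Introduction

A perception error model (PEM) replaces the sensing and perception pipeline of an autonomous vehicle by a description of its errors [2]. Yan, Zhang, Jiang, and Chen [1] turn this into a control problem. A Markov chain selects the perception mode, noise and bias corrupt the measurement, and the controller multiplies the measurement by a mode-dependent gain. They derive sufficient LMIs for stabilization and a convex approximation of optimal guaranteed cost control, and apply both to car following. The equality constraints that make their synthesis convex are of the type introduced in [3]. See [4] for related designs without mode observation.

It is natural to ask whether these conditions can be made exact, or at least near-optimal, while remaining efficient. For general plants, the complexity of static output feedback is an obstacle. Blondel and Tsitsiklis [5] proved NP-hardness with bounded gains. The bounds were recently removed by Löfberg [6], Ahmadi, Chaudhry, Narang, and Tang [7], and Barkai and Shames [8]. The result of [7] is strong NP-hardness and covers discrete time. Liu [9] proved that the continuous-time problem is complete for the existential theory of the reals. Optimizing memoryless controllers of partially observed Markov decision processes is also NP-hard [10]. In addition, structured stabilizing gains can form exponentially many components [11], [12], which obstructs convex parametrization [13].

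All these constructions place the difficulty in a controlled system of growing size. They say nothing about car following, where the plant has two states and is the same in every instance. What grows in that application is the PEM, as modes are added for different scenes and failures. To my knowledge, no hardness result was known for a fixed plant. The contributions of this paper are threefold.

- For the car-following plant with a range sensor that detects or misdetects, stabilization by the control law of [1] is strongly NP-hard (Theorems 1 and 2). The input is only the transition matrix and the list of detecting modes. The gains are unrestricted.
- For the same problem, the dependence on $N$ is determined. The decision time is $2^{\Theta(N)}$, up to polynomial factors and assuming the exponential time hypothesis (ETH). The worst-case number of components of the stabilizing set is $2^{\Theta(N)}$ unconditionally (Theorem 2).
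- With the two observation matrices used in [1], stabilization is possible for every irreducible chain with a detecting mode (Theorem 3). However, when the bias may depend on the mode history, the optimal guaranteed cost level cannot be efficiently approximated even within an exponential factor, unless P = NP (Theorem 4).

The main difficulty is that the reduction cannot choose any dynamics. Moreover, zero gains leave the double integrator on the stability boundary, so unsatisfiable instances have no instability margin. The proof combines a rare long occlusion, which penalizes residual speed, with a separate argument that excludes all small gains.

Section II gives the model and the construction. Sections III and IV treat stabilization and guaranteed cost. Section V returns to the numerical example of [1], and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$. Inequalities between symmetric matrices refer to definiteness. Constants in $O(\cdot)$ are absolute unless stated otherwise.

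## II. Modeling and Problem Description

### A. PEM-Based Car-Following Model

Fix a rational sampling interval $h>0$. The model and control law of [1] are

$$x(k+1)=Ax(k)+Bu(k),\qquad A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\h\end{bmatrix},\tag{1}$$

$$y(k)=C_ix(k)+D_iw(k)+E_iv(k),\qquad u(k)=K_iy(k),\qquad i=r(k).\tag{2}$$

Here $x_1$ and $x_2$ are the range and speed errors. The Markov chain $r$ has $N$ modes and transition matrix $\Xi=[p_{ij}]$. The noise $w$ is i.i.d. $\mathcal N(0,I_2)$ and independent of $r$. The bias $v$ is any bounded sequence, and $v(k)$ may depend on $x(0),r(0),\dots,r(k)$. Write $A_i^{cl}=A+BK_iC_i$.

Let $C_i=\operatorname{diag}(c_{i1},c_{i2})$ with entries in $\{0,1\}$. Mode $i$ is *detecting* if $c_{i1}=1$, and *misdetecting* otherwise. A model is *range-only* if all $c_{i2}=0$, and *speed-aided* if all $c_{i2}=1$. The example of [1] is speed-aided.

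### B. Problem Description

**Definition 1.** The gains are *stabilizing* if $\mathbb E\|x(k)\|^2\to0$ from every initial pair $(x_0,r_0)$ in the unforced loop, that is, when $w=v=0$.

**Definition 2.** Fix weights $Q,R>0$. The gains have *level* $\gamma>0$ if, for each $(x_0,r_0)$, there is $M_2$ such that

$$\mathbb E\sum_{k=0}^{H}\left(x^\top Qx+Ru^2\right)\le\gamma^2\,\mathbb E\sum_{k=0}^{H}\left(\|w\|^2+\|v\|^2\right)+M_2\tag{3}$$

for all horizons $H$ and all biases. The infimum of the levels over all gains is $\gamma^*$.

**Remark 1.** Definition 2 is the property certified by [1, Theorem 3]. There $M_2$ depends on the initial pair, and the dissipation inequality holds for every value of $v(k)$. Definition 1 is equivalent to ultimate boundedness in mean square with a bound independent of $x_0$. One direction follows from Lemma 1 below and [1, Theorem 1]. For the other, take $v=0$, note that noise only adds to the second moment, and scale $x_0$.

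Replacing $(x_2,u)$ by $(hx_2,h^2u)$ reduces stability questions to $h=1$. This normalization is used until the end of Section III. In a range-only model, $A_i^{cl}=F(a_i)$, where

$$F(a)=\begin{bmatrix}1&1\\a&1\end{bmatrix},\qquad F(0)=A=I+e_1e_2^\top .$$

The scalar gain $a_i$, also written $a(i)$, is free in detecting modes and zero otherwise.

### C. A Perception Error Model Built from a Formula

Let $\Psi$ be a 3-SAT formula with $m$ clauses and variables $X_1,\dots,X_n$, where $n\le3m$. Repeated literals are allowed. Take a misdetecting *hub* $0$, a misdetecting *occlusion* mode $\mathsf o$, and a set $\mathcal V$ of further modes, joined as follows.

- *Start.* There is a misdetecting mode $\mathsf s$.
- *Reset.* There are three detecting modes with edges $\mathsf g_1\to\mathsf g_2\to\mathsf g_3\to0$.
- *Variables.* Each $X_j$ has two detecting modes with edges $\mathsf v_j\to\mathsf v_j'\to0$.
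- *Clauses.* Each clause has its own detecting modes $\mathsf c_1,\dots,\mathsf c_4$, with edges $\mathsf s\to\mathsf c_1$ and $\mathsf c_4\to0$. For $l=1,2,3$, let its $l$th literal involve $X_{j_l}$. Put $d_l=1$ if this literal is positive and $d_l=3$ if it is negated. Add the edge $\mathsf c_l\to\mathsf v_{j_l}$, and a path from $\mathsf c_l$ to $\mathsf c_{l+1}$ through $d_l-1$ new misdetecting modes.

Thus $N\le10m+2n+6$. Set

$$\theta=\frac{1}{12^{13}N},\qquad q=\frac{\theta}{16m},\qquad L=L_0q^{-5},\tag{4}$$

where $L_0$ is an absolute positive integer fixed in Lemma 4. From a mode in $\mathcal V$, the chain follows a uniformly chosen outgoing edge. The remaining transitions are

$$\begin{aligned}
&p_{0i}=\theta\quad(i\in\mathcal V\setminus\{\mathsf s,\mathsf g_1\}), &&p_{0\mathsf g_1}=1-(N-3)\theta,\\
&p_{0\mathsf s}=\theta(1-1/L), &&p_{0\mathsf o}=\theta/L,\\
&p_{\mathsf{oo}}=1-1/L, &&p_{\mathsf{os}}=1/L.
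\end{aligned}\tag{5}$$

Call this chain $\Xi_\Psi$. It is irreducible. It is also aperiodic, since it has cycles of lengths two and three.

A *route* is a path $\pi=(i_1,\dots,i_l)$ in $\mathcal V$ whose last mode has an edge to $0$. It is *full* if $i_1=\mathsf s$. Every route has at most 11 modes. Put

$$W_\pi=F(a_{i_l})\cdots F(a_{i_1}),\qquad W_\emptyset=I .$$

An excursion from the hub spends one step at $0$, then $T\ge0$ steps at $\mathsf o$, and then follows a route $\pi$. Its state transition matrix is

$$M=W_\pi A^{T+1}.\tag{6}$$

Two properties of the chain will be used.

**(P1)** A route is followed from its first mode with probability at least $1/(8m)$. Hence an excursion follows any given route, with $T=0$, with probability at least $q$.

**(P2)** The route of an excursion is full with probability $\theta$, and otherwise $T=0$. Given that it is full, $T$ is independent of the route. It is geometric with mean $L$ with probability $1/L$, and zero otherwise. Its conditional mean is therefore $1$, and its conditional variance is $2L-2\ge L$.

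## III. Stochastic Stabilizing Control

This section shows that the range-only model with chain $\Xi_\Psi$ is stabilizable exactly when $\Psi$ is satisfiable, and then draws the consequences for synthesis.

### A. Closed-Loop Stability Analysis

Four lemmas are needed. The first is standard and holds for every model (1), (2).

**Lemma 1.** *The following are equivalent for the unforced loop.*

*(a) The gains are stabilizing.*

*(b) From every initial pair, $H^{-1}\sum_{k<H}\mathbb E\|x(k)\|^2\to0$.*

*(c) There are $P_i>0$ such that, for all $i$,*

$$(A_i^{cl})^\top\Big(\sum_jp_{ij}P_j\Big)A_i^{cl}<P_i.\tag{7}$$

*In this case $\mathbb E\|x(k)\|^2$ decays exponentially.*

*Proof.* The equivalence of (a) and (c) is due to Costa and Fragoso [16]. Clearly (a) implies (b). Let $\Phi(k)$ be the state transition matrix and $f(k)=\max_{r_0}\mathbb E\|\Phi(k)\|^2$. By the Markov property, $f$ is submultiplicative. Under (b), some $f(k)$ is less than one, so $f$ decays exponentially. ∎

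The remaining lemmas concern the range-only model with chain $\Xi_\Psi$. The next one identifies satisfiability with driving a pure range error to zero along all full routes.

**Lemma 2.** *(a) For each satisfying assignment, there are gains with $|a_i|\le3$ such that $W_\pi e_1=0$ for every full route and $W_{(\mathsf g_1,\mathsf g_2,\mathsf g_3)}=0$. They have $a(\mathsf v_j)=1$ if $X_j$ is true and $a(\mathsf v_j)=-1/3$ if it is false.*

*(b) Suppose arbitrary gains satisfy $\|W_\pi e_1\|\le1/30$ for every full route. Then each clause contains a literal $X_j$ with $a(\mathsf v_j)>0$ or a literal $\neg X_j$ with $a(\mathsf v_j)<0$.*

*Proof.* Put $z_j=-(1+a(\mathsf v_j))/2$ and fix a clause. Start from $e_1$ in mode $\mathsf s$, and let $(\xi_l,\zeta_l)^\top$ be the state just after $\mathsf c_l$. Then $\xi_1=1$, $\zeta_1=a(\mathsf c_1)$, and

$$\xi_{l+1}=\xi_l+d_l\zeta_l,\qquad \zeta_{l+1}=\zeta_l+a(\mathsf c_{l+1})\big(\xi_l+(d_l-1)\zeta_l\big).\tag{8}$$

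Four full routes pass through the clause. The one ending at $\mathsf c_4$ has $W_\pi e_1=(\xi_4,\zeta_4)^\top$. The one leaving $\mathsf c_l$ for $\mathsf v_{j_l}$ has

$$e_1^\top W_\pi e_1=2(\zeta_l-z_{j_l}\xi_l).\tag{9}$$

(a) The stated gains give $z_j=-1$ for true variables and $z_j=-1/3$ for false ones. Thus $1+d_lz_{j_l}=0$ exactly when the $l$th literal is true. With the convention $z_{j_4}=0$, choose

$$a(\mathsf v_j')=1,\qquad a(\mathsf c_1)=z_{j_1},\qquad a(\mathsf c_{l+1})=\frac{z_{j_{l+1}}(1+d_lz_{j_l})-z_{j_l}}{1+(d_l-1)z_{j_l}} .$$

The denominator is $1$, $-1$, or $1/3$. The quotient is $1$, $(2z_{j_{l+1}}+1)/3$, or $2z_{j_{l+1}}-1$, so its magnitude is at most 3.

By (8) and induction, $\zeta_l=z_{j_l}\xi_l$ for $l\le4$. Hence $\zeta_4=0$ and $\xi_4=\prod_{l=1}^3(1+d_lz_{j_l})=0$. The quantity (9) also vanishes. So does the second coordinate on those routes, because the two rows of $F(1)$ are equal. Finally, give the reset modes the gains $1,-3,1$, and note that $F(1)F(-3)F(1)=0$.

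(b) By (9), $|\zeta_l-z_{j_l}\xi_l|\le1/60$ for $l\le3$. Then (8) gives

$$|\xi_{l+1}|\ge|1+d_lz_{j_l}|\,|\xi_l|-1/20 .$$

We have $1+z_j=(1-a(\mathsf v_j))/2$ and $1+3z_j=-(1+3a(\mathsf v_j))/2$. If the conclusion fails for this clause, all three factors $|1+d_lz_{j_l}|$ are therefore at least $1/2$. It follows that $|\xi_2|\ge9/20$, $|\xi_3|\ge7/40$, and $|\xi_4|\ge3/80>1/30$, a contradiction. ∎

The reset sequence is an instance of nullification by time-varying memoryless gains, an idea from [14], [15]. Reading truth values from the signs of gains is also used in [7], [9].

The next lemma excludes small gains. It uses the fact that the hub can jump to every mode of $\mathcal V$.

**Lemma 3.** *There is an absolute constant $\kappa_0>0$, independent of $L_0$, such that all stabilizing gains satisfy $\varepsilon:=\max_i|a_i|\ge\kappa_0q$.*

*Proof.* Since $q\le1$, we may assume that $\varepsilon$ is below a suitably small absolute constant. By (7), $x(k)^\top P_{r(k)}x(k)$ is a nonnegative supermartingale, and its mean strictly decreases at the first step if $x_0\ne0$. Stopping at the first return to the hub gives $P_0>\mathbb E[M^\top P_0M]$.

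Let $G=\mathbb E[M\mid\pi]$. The matrix (6) is affine in $T$. By (P2), $G=W_\pi A^2$ for full routes and $G=W_\pi A$ otherwise. Jensen's inequality yields

$$\Delta:=P_0-\mathbb E[G^\top P_0G]>0.\tag{10}$$

The matrix $G$ is a product of $\tau$ factors $F(\cdot)$, where $2\le\tau\le13$. Let $S=S(\pi)$ be the sum of the gains along $\pi$. Expanding the product gives

$$G=\begin{bmatrix}1+O(\varepsilon)&\tau+O(\varepsilon)\\S+O(\varepsilon^2)&1+O(\varepsilon)\end{bmatrix},\qquad\det G=1-S+O(\varepsilon^2).\tag{11}$$

*Step 1: the mean of $G_{21}$.* On positive semidefinite $2\times2$ matrices, $\sqrt{\det(\cdot)}$ is concave by Minkowski's determinant inequality. Hence (10) implies

$$\sqrt{\det P_0}>\sqrt{\det\mathbb E[G^\top P_0G]}\ge\mathbb E|\det G|\,\sqrt{\det P_0}.$$

So $\mathbb E\det G<1$, and (11) gives $\mathbb EG_{21}\ge-O(\varepsilon^2)$.

Also, (10) implies $P_0>(\mathbb EG)^\top P_0(\mathbb EG)$. Both eigenvalues of $\mathbb EG$ thus lie in the open unit disc, and

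$$0<\det(I-\mathbb EG)=O(\varepsilon^2)-\mathbb EG_{12}\,\mathbb EG_{21}.$$

Since $\mathbb EG_{12}\ge1$, the two bounds give $\mathbb EG_{21}=O(\varepsilon^2)$. By (11),

$$\mathbb E[G_{11}G_{21}]=O(\varepsilon^2),\qquad\mathbb E[G_{21}G_{22}]=O(\varepsilon^2).\tag{12}$$

*Step 2: the second moment of $G_{21}$.* Suppose $\varepsilon>0$. Choose $i$ with $|a_i|=\varepsilon$ and a route $(i,\rho)$, where $\rho$ is a route or is empty. Since $S(i,\rho)-S(\rho)=a_i$, some nonempty route has $|S|\ge\varepsilon/2$. On this route $|G_{21}|\ge\varepsilon/4$. By (P1),

$$\mathbb EG_{21}^2\ge q\varepsilon^2/16.\tag{13}$$

*Step 3: the entries of $\Delta$.* Scale $P_0$ so that

$$P_0=\begin{bmatrix}t^2&\beta\\\beta&1\end{bmatrix},\qquad|\beta|<t .$$

Substituting (11) and (12) into (10) gives

$$\begin{aligned}
\Delta_{11}&=-\mathbb EG_{21}^2+O(t^2\varepsilon+t\varepsilon^2),\\
\Delta_{22}&=-t^2\,\mathbb EG_{12}^2+O(t+\varepsilon),\\
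\Delta_{12}&=-t^2\,\mathbb E[G_{11}G_{12}]+O(t\varepsilon+\varepsilon^2).
\end{aligned}\tag{14}$$

In particular, $\Delta_{11}>0$ excludes $\varepsilon=0$.

We claim that $t=O(\varepsilon)$. Since $G_{11}G_{12}\ge1$, there is an absolute $\kappa_1\ge1$ such that $t\ge\kappa_1\varepsilon$ implies $|\Delta_{12}|\ge t^2/2$. In that case, (14) also gives $0<\Delta_{11}\le O(t^2\varepsilon)$ and $0<\Delta_{22}\le O(t)$. Then $\Delta_{12}^2<\Delta_{11}\Delta_{22}$ yields $t^4=O(t^3\varepsilon)$. This proves the claim, which is immediate when $t<\kappa_1\varepsilon$.

Now $\Delta_{11}>0$ and (13) give $q\varepsilon^2/16\le O(\varepsilon^3)$, as required. ∎

The occlusion mode now forces every stabilizing controller to meet the hypothesis of Lemma 2(b).

**Lemma 4.** *The absolute constant $L_0$ can be chosen so that all stabilizing gains satisfy $\|W_\pi e_1\|\le1/30$ for every full route $\pi$.*

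*Proof.* All implied constants below are independent of $L_0$. Start the supermartingale of Lemma 3 at the hub, and stop it when the chain first enters $\mathcal V$. Since $A^{T+1}=A^2+(T-1)e_1e_2^\top$, property (P2) gives

$$P_0\ge\theta\,\mathbb E\big[(A^{T+1})^\top P_{\mathsf s}A^{T+1}\,\big|\,\text{full route}\big]\ge qL\,(P_{\mathsf s})_{11}\,e_2e_2^\top.\tag{15}$$

Fix a full route $\pi$ and put $b=AW_\pi e_1$. Let $\rho$ be a route or empty. Starting at $\mathsf s$, the chain may follow $\pi$ to the hub and then, if $\rho$ is nonempty, follow $\rho$ back to the hub without occlusion. By (P1), this has probability at least $q^2$. If the initial state is $e_1$, the second coordinate of the final state is $e_2^\top W_\rho b$. The supermartingale property and (15) imply

$$(P_{\mathsf s})_{11}\ge q^3L\,(P_{\mathsf s})_{11}\,(e_2^\top W_\rho b)^2 .$$

Therefore, for every such $\rho$,

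$$|e_2^\top W_\rho b|\le\delta:=(q^3L)^{-1/2}.\tag{16}$$

In particular, $|b_2|\le\delta$. Suppose $b_1\ne0$, and put $\mu=\delta/|b_1|$ and $\nu=b_2/b_1$, so that $|\nu|\le\mu$.

Let $\varepsilon_l$ be the largest $|a_i|$ over modes $i\in\mathcal V$ from which every route has at most $l$ modes. Then $\varepsilon_0=0$ by convention, and $\varepsilon_{11}=\varepsilon$. For a mode $i$ counted in $\varepsilon_l$, choose a route $(i,\rho)$. All gains on $\rho$ have magnitude at most $\varepsilon_{l-1}$. Suppose $\mu$ and $\varepsilon_{l-1}$ are below a small absolute constant. Then (16), applied to $(i,\rho)$ and divided by $|b_1|$, reads

$$\big|O(\varepsilon_{l-1})(1+\nu)+(1+O(\varepsilon_{l-1}))(a_i+\nu)\big|\le\mu .$$

No bound on $a_i$ has been assumed here. It follows that $\varepsilon_l=O(\varepsilon_{l-1}+\mu)$.

Applying this eleven times shows that $\varepsilon=O(\mu)$ whenever $\mu$ is below an absolute constant. Lemma 3 then gives $1/\mu=O(1/q)$. The same bound is trivial when $\mu$ exceeds that constant. Thus $|b_1|=O(\delta/q)$, which also holds if $b_1=0$. By (4),

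$$\|W_\pi e_1\|=\|A^{-1}b\|=O(\delta/q)=O(L_0^{-1/2}).$$

A sufficiently large $L_0$ makes this at most $1/30$. ∎

**Theorem 1.** *The range-only model with chain $\Xi_\Psi$ has stabilizing gains if and only if $\Psi$ is satisfiable. More precisely:*

*(a) The gains of Lemma 2(a) satisfy $\sum_{k\ge0}\mathbb E\|x(k)\|^2\le O(L^5)\|x_0\|^2$ in the unforced loop, from every initial mode.*

*(b) All stabilizing gains satisfy the conclusion of Lemma 2(b). In particular, setting $X_j$ true exactly when $a(\mathsf v_j)>0$ satisfies $\Psi$.*

*Proof.* Part (b) follows from Lemmas 4 and 2(b).

For (a), note that $\|F(a_i)\|^2\le3+a_i^2\le12$. On a full route, $W_\pi e_1=0$, so $M=W_\pi$ whatever $T$ is. Hence $\|M\|^2\le12^{12}$ on every excursion. On the reset route $M=0$, and the other routes have total probability at most $N\theta=12^{-13}$. Thus $\mathbb E\|M\|^2\le1/12$. Successive excursions are i.i.d., so the second moment of the state contracts by this factor between visits to the hub.

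Consider one excursion, or the initial segment before the first visit to the hub. If it spends $T$ steps in $\mathsf o$, it lasts at most $T+12$ steps, and its intermediate transition matrices have norm $O(1+T)$. Moreover, $\mathbb E(1+T)^2=O(L^2)$ and $\mathbb E(1+T)^3=O(L^3)$.

Each segment therefore contributes to the sum at most $O(L^3)$ times the second moment at its start. The second moment at the first visit to the hub is $O(L^2)\|x_0\|^2$. Summing the geometric series proves (a). ∎

### B. Limits of Stabilizing Control Synthesis

**Theorem 2.** *Fix the plant (1) and the control law (2). For range-only models with irreducible, aperiodic, rational $\Xi$, the following hold.*

*(a) Deciding whether stabilizing gains exist is strongly NP-hard.*

*(b) For input length $\ell$, this can be decided in time $2^{O(N)}\ell^{O(1)}$. Under ETH, it cannot be decided in time $2^{o(N)}\ell^{O(1)}$.*

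*(c) The stabilizing gains have at most $4\cdot7^{5N-1}$ connected components. For every $n\ge1$, some model with $N=8n+6$ has at least $2^n$ components.*

*Proof.* (a) By (4), $1/\theta$ and $L=O(N^{10})$ are integers. Thus $\Xi_\Psi$ is computable in polynomial time, and its numerators and denominators are polynomially bounded in $N$. Apply Theorem 1.

(b) Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm [17]. Since $N=O(m)$, the lower bound follows.

For the upper bound, the gains are stabilizing exactly when there are $U_i\in\mathbb R^{2\times2}$ with

$$U_i^\top U_i=I+F(a_i)^\top\Big(\sum_jp_{ij}U_j^\top U_j\Big)F(a_i)\quad\text{for all }i.\tag{17}$$

Indeed, (17) implies (7). Conversely, one can take $U_i^\top U_i$ to be the matrix of the quadratic form $\sum_k\mathbb E\|x(k)\|^2$ for initial mode $i$.

System (17) has degree at most four and at most $5N$ unknowns. Summing squares turns it into one equation of degree at most eight. By [18], the real solvability of one equation of degree $d\ge2$ in $p$ unknowns is decidable in time $d^{O(p)}$ times a polynomial in the bit length.

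(c) A real algebraic subset of $\mathbb R^p$ defined by equations of degree at most $d$ has at most $d(2d-1)^{p-1}$ components [19]. The stabilizing tuples $(a_i)$ form a projection of the solution set of (17). The other entries of the $K_i$ do not affect stability. This gives the upper bound.

For the lower bound, take $\Psi=\bigwedge_{j=1}^n(X_j\vee X_j\vee\neg X_j)$, for which $N=8n+6$. By Theorem 1(b), no $a(\mathsf v_j)$ vanishes on the stabilizing set. By Theorem 1(a), all $2^n$ sign patterns occur. ∎

**Remark 2.** Unless P = NP, no polynomial-time test can replace [1, Theorem 2] by a necessary and sufficient condition, even for the plant (1). Part (c) gives an unconditional limit. The formula $K_i=W_iY_i^{-1}$ of [1] is continuous on a convex feasible set, so it reaches at most one component, as observed generally in [13]. Covering all stabilizing gains can require $2^{(N-6)/8}$ convex parametrizations.

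**Remark 3.** Order two is the smallest at which hardness can occur. For a scalar plant, it is optimal to minimize each $|A+BK_iC_i|$ separately. The growth of $N$ is also necessary, by Theorem 2(b).

## IV. Stochastic Guaranteed Cost Control

The example of [1] perceives the speed in every mode. This section shows that stabilization is then easy, and that the difficulty moves to the guaranteed cost.

### A. Stochastic Guaranteed Cost

**Lemma 5.** *Suppose the unforced loop satisfies $\sum_k\mathbb E\|x(k)\|^2\le\Lambda\|x_0\|^2$ from every initial pair. Put $\eta(k)=BK_i(D_iw(k)+E_iv(k))$, where $i=r(k)$. Then the forced loop satisfies*

$$\mathbb E\sum_{k=0}^H\|x(k)\|^2\le6\Lambda^2\,\mathbb E\sum_{k=0}^H\|\eta(k)\|^2+2\Lambda\|x_0\|^2.\tag{18}$$

*In particular, stabilizing gains have a finite level.*

*Proof.* Let $x_0^\top P_ix_0$ be the unforced sum from $(x_0,i)$, and put $\bar P_i=\sum_jp_{ij}P_j$. Then $P_i=I+(A_i^{cl})^\top\bar P_iA_i^{cl}$ and $I\le P_i\le\Lambda I$. Young's inequality gives

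$$\begin{aligned}
(A_i^{cl}x+\eta)^\top\bar P_i(A_i^{cl}x+\eta)&\le\Big(1+\frac1{2\Lambda}\Big)x^\top(P_i-I)x+(1+2\Lambda)\Lambda\|\eta\|^2\\
&\le x^\top P_ix-\tfrac12\|x\|^2+3\Lambda^2\|\eta\|^2 .
\end{aligned}$$

Taking expectations and summing proves (18). Since $u$ is linear in $(x,w,v)$, inequality (3) follows for some $\gamma$. ∎

The next result uses the classical averaging method with a perturbed Lyapunov function; see, for example, [20].

**Theorem 3.** *Every speed-aided model with an irreducible chain and at least one detecting mode has stabilizing gains. Hence $\gamma^*<\infty$.*

*Proof.* Normalize $h=1$ and take $K_i=-[\epsilon^2,\ \epsilon]$. In the coordinates $(x_1,x_2/\epsilon)$, the closed-loop matrix is $I+\epsilon J_i$, where

$$J_i=\begin{bmatrix}0&1\\-c_{i1}&-1\end{bmatrix}.$$

The stationary mean $\bar J$ has negative trace and positive determinant. Choose $P>0$ with $\bar J^\top P+P\bar J=-I$. The matrices $J_i^\top P+PJ_i+I$ have stationary mean zero. By irreducibility, they equal $Z_i-\sum_jp_{ij}Z_j$ for some symmetric $Z_i$.

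With $P_i=P+\epsilon Z_i$, the left side of (7) minus its right side is $-\epsilon I+O(\epsilon^2)$, with a constant depending on the model. Thus (7) holds for small $\epsilon>0$. Lemma 5 gives a finite level. ∎

### B. Limits of Optimal Guaranteed Cost Control

From now on, let $D_i=E_i=\operatorname{diag}(\sigma,1)$ with $0<\sigma\le1$. The following small-gain argument shows that a controller with a low level cannot rely on the speed measurement, because the bias can erase it.

**Lemma 6.** *If gains have level $\gamma<\sqrt{\lambda_{\min}(Q)}$ in such a speed-aided model, then they stabilize the range-only model with the same chain and detecting modes.*

*Proof.* Let $\bar x$ be the unforced range-only trajectory from $(x_0,r_0)$. For a horizon $H$, choose $v(k)=-\bar x_2(k)e_2$ for $k\le H$ and $v(k)=0$ afterwards. This bias depends only on the initial state and past modes. It takes finitely many values, so it is bounded.

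For $k\le H$, we have $C_i\bar x+E_iv=\operatorname{diag}(c_{i1},0)\bar x$. Thus $\bar x$ is the noise-free response of the speed-aided loop to this bias. The noise adds a term with mean zero given the modes. With $\lambda=\lambda_{\min}(Q)$, inequality (3) therefore yields

$$(\lambda-\gamma^2)\sum_{k=0}^H\mathbb E\|\bar x(k)\|^2\le2\gamma^2(H+1)+M_2 .$$

The upper limit of the time averages of $\mathbb E\|\bar x(k)\|^2$ is thus at most $2\gamma^2/(\lambda-\gamma^2)$ for every $x_0$. It is homogeneous of degree two in $x_0$, so it is zero. Apply Lemma 1(b). ∎

**Theorem 4.** *Fix the plant (1) and weights $Q,R>0$, with biases as in Section II-A. There is an integer $\kappa=\kappa(h,Q,R)$ such that the speed-aided model with chain $\Xi_\Psi$ and $D_i=E_i=\operatorname{diag}(\sigma,1)$ satisfies*

$$\begin{aligned}
\sigma\sqrt{Q_{11}}\le\gamma^*&\le\sigma N^\kappa&&\text{if }\Psi\text{ is satisfiable},\\
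\sqrt{\lambda_{\min}(Q)}\le\gamma^*&<\infty&&\text{otherwise}.
\end{aligned}\tag{19}$$

*Consequently, for any fixed positive integer $c$, it is NP-hard to compute $\hat\gamma$ with $\gamma^*\le\hat\gamma\le2^{N^c}\gamma^*$ for speed-aided models, with $\sigma$ part of the input. The same holds for computing gains of level at most $2^{N^c}\gamma^*$.*

*Proof.* If $\Psi$ is unsatisfiable, (19) follows from Lemma 6 and Theorems 1 and 3.

If $\Psi$ is satisfiable, take $K_i=[a_i/h^2,\ 0]$ with $a_i$ from Lemma 2(a). These gains ignore the speed channel. With constants depending on $h,Q,R$,

$$\|\eta\|=O(\sigma)(\|w\|+\|v\|),\qquad|u|=O\big(\|x\|+\sigma\|w\|+\sigma\|v\|\big).$$

Theorem 1(a) and Lemma 5 give a level $O(\sigma L^5)$. This is at most $\sigma N^\kappa$ for a suitable $\kappa$.

For the remaining lower bound, take any gains of level $\gamma$, the state $x_0=-\sigma te_1$, and the bias $v(k)=t\,c_{r(k),1}e_1$. Without noise, $y\equiv0$ and $x\equiv x_0$. Dividing (3) by $H+1$ and letting $H\to\infty$ gives $Q_{11}\sigma^2t^2\le\gamma^2(2+t^2)$. Letting $t\to\infty$ completes the proof of (19).

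Finally, fix a positive rational $\gamma_0\le\min\{1,\sqrt{\lambda_{\min}(Q)}\}$ and set $\sigma=\gamma_02^{-N^c-1}N^{-\kappa}$. This number has polynomial bit length. By (19), $\hat\gamma<\gamma_0$ exactly when $\Psi$ is satisfiable. Likewise, if $\Psi$ is satisfiable, gains of level at most $2^{N^c}\gamma^*$ fall under Lemma 6. By Theorem 1(b), their signs give a satisfying assignment, which can be checked directly. ∎

## V. Car Following Control

The preceding bounds concern large $N$. For the particular LMIs of [1], a gap already appears in its two-mode example. That example has $C_0=\operatorname{diag}(0,1)$, $C_1=I$, $D_i=\operatorname{diag}(0.01,0.05)$, $E_i=0.01I$, and positive transition probabilities.

**Theorem 5.** *For this example $\gamma^*<\infty$, but the conditions of [1, Theorem 4] are infeasible for every $\gamma$.*

*Proof.* Finiteness follows from Theorem 3. The conditions in question require $S_i,Y_i>0$ with

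$$C_iS_i=Y_iC_i,\qquad D_iS_i=Y_iD_i,\qquad E_iS_i=Y_iE_i,$$

together with a strict LMI. The principal submatrix formed by the first and seventh blocks of that LMI gives (7) by a Schur complement, with $P_i=S_i^{-1}$ and $K_i=W_iY_i^{-1}$.

The third equality forces $Y_i=S_i$. The second then forces $S_i$ to be diagonal, because $D_i$ has distinct diagonal entries. The first coordinate of $A_i^{cl}e_1$ is $1$ for every gain. Hence the $(1,1)$ entry of (7) gives

$$(P_i)_{11}>\sum_jp_{ij}(P_j)_{11}\quad\text{for all }i.$$

This fails at a mode minimizing $(P_i)_{11}$. ∎

**Remark 4.** Theorem 5 concerns the synthesis certificate in exact arithmetic. It does not say that the gains reported in [1] fail to stabilize. Any given gains can still be tested exactly through (7).

## VI. Conclusion

For the memoryless, mode-dependent linear law of [1], the perception model alone makes design intractable as its number of modes grows. On the fixed car-following plant, range-only stabilization is strongly NP-hard and requires exponential time under ETH. When the speed is always perceived, stabilization is possible for every irreducible chain with a detecting mode. Yet the optimal level against biases depending on the mode history cannot be efficiently approximated within $2^{N^c}$ unless P = NP. These are worst-case results, and the chains used contain rare transitions. An efficient design with a guarantee must therefore restrict the perception model or change the controller class. Whether the fixed-plant problem is complete for the existential theory of the reals remains open.
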